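# Dependent Rounding in Bipartite Graphs: Worst-Case Time $O(m\log\ell)$ for $\ell$-Bit Weights, and a Derandomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Doerr, Künnemann and Wahlström showed that dependent randomized roundings for a bipartite graph with $n$ vertices, $m$ edges and $\ell$-bit edge weights can be generated in time $O(m\min\{n,\ell\})$. Dynamic trees give $O(m\log n)$. We present an algorithm with the same guarantees on marginals, degrees and large deviations, and with worst-case running time $O(m\log \ell)$. The model is a word RAM in which a weight fits into a word and a biased coin flip takes constant time. For $\ell=O(\log n)$ the time is $O(m\log\log n)$. It is $O(m)$ if in addition $m\ge n^{1+\gamma}$ for a fixed $\gamma>0$.

These bounds hold for every outcome of the coin flips, which allows us to derandomize the algorithm. Within the same bounds, we deterministically find a rounding that does not increase a given linear cost.

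For arbitrary real weights, we deterministically obtain Chernoff-type rounding errors in given sets of edges, each set being incident with a single vertex. This takes $O(\kappa m\log\log n)$ operations on words and real numbers if every edge lies in at most $\kappa$ sets.

## 1 Introduction

The randomized rounding method of Raghavan and Thompson [20, 21] replaces a fractional vector $x\in[0,1]^m$ by a random $y\in\{0,1\}^m$ with $\Pr(y_i=1)=x_i$. Every linear function keeps its value in expectation. If the coordinates are rounded independently, Chernoff bounds show that large rounding errors are unlikely, and pessimistic estimators find a comparably good rounding deterministically [20].

Independent rounding takes constant time per variable. We ask how close one can come to this when some sums of variables have to be preserved exactly.

### 1.1 Dependent Randomized Rounding

Srinivasan [23] showed how to preserve one cardinality constraint. Gandhi, Khuller, Parthasarathy and Srinivasan [15] randomized the pipage rounding of Ageev and Sviridenko [1]. Their *edge-based* approach rounds the edge weights of a bipartite graph while preserving all weighted degrees, and admits Chernoff bounds for the edges at any one vertex. It takes time $O(mn)$.

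For weights with $\ell$ bits, the *bit-wise* approach of Doerr [6] takes time $O(m\ell)$. It rests on the Euler partition technique, also used by Gabow and Kariv [14] and Cohen [3]. Doerr, Künnemann and Wahlström [7, Theorems 2.1 and 2.2] combined the two approaches into a *hybrid* algorithm with running time $O(m\min\{n,\ell\})$, and derandomized all three. See [9] for a survey.

The same task has been studied as flow rounding. With the dynamic trees of Sleator and Tarjan [22], the edge-based approach runs in time $O(m\log n)$. Kang and Payor [18] obtained $O(m\log(n^2/m))$, both for rounding with the right expectations and for deterministic rounding without increase in cost. Their bound and $O(m\ell)$ are the best published worst-case bounds that we know of. For $\ell=\Theta(\log n)$ and $m\le n^{2-\Omega(1)}$, both are of order $m\log n$.

Faster algorithms are known for special cases. Cole, Ost and Schirra [5] find a perfect matching in an unweighted regular bipartite graph in linear time. Goel, Kapralov and Khanna [16] find one in the support of a doubly stochastic matrix in expected time $O(m+n\log^2n)$.

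### 1.2 Our Work

We propose a *block-wise* approach. For $\ell$-bit weights, $\ell\ge2$, its worst-case running time on the word RAM is $O(m\Lambda)$, where

$$\Lambda:=\log\Big(2+\frac{\ell}{\log(2+m/n)}\Big)=O(\log\ell).$$

Like the earlier algorithms, it only moves weight around simple cycles, each time in one of two directions. The time bound holds however the directions are chosen (Theorem 2.8). Different ways of choosing them give the following results.

* Random choices give roundings with all guarantees of the hybrid algorithm (Theorem 2.9). The factor $\ell$ in its running time thus becomes $\log\ell$.
* Choices guided by a linear cost give a deterministic rounding of no greater cost in time $O(m\Lambda)$, also for flows in general graphs (Theorem 3.1). For $\ell=O(\log n)$, this is never worse than the bound of [18], and it is linear if $m\ge n^{1+\gamma}$ for a fixed $\gamma>0$.
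* Choices guided by pessimistic estimators give Chernoff-type errors for sets of edges at a common vertex. This works for arbitrary real weights. It needs $O(\kappa m\log\log n)$ operations, including real arithmetic, if each edge is in at most $\kappa$ sets (Theorem 3.2).

The algorithm has two phases. The first clears blocks of bits of geometrically growing length, at amortized constant cost per edge and block. Less significant blocks cause smaller changes, so larger parts of a spanning forest can be contracted while they are processed. The contracted graph is then dense enough that edges with identical blocks form many cycles.

After this phase, the average weight outside the forest has only a constant number of runs of ones. This does not yet make the bit-wise approach fast, because unfavorable choices can drive a carry through all $\ell$ positions. The second phase selects its cycles so that both directions make progress.

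Our results are asymptotic. We have not optimized the constants and report no experiments. For $\ell\ge n^{\Omega(1)}$, the bound $O(m\log\ell)$ gains nothing over dynamic trees.

## 2 An Algorithm for the Bipartite Edge Weight Rounding Problem

Let $G=(V_1\dot\cup V_2,E)$ be a bipartite graph without isolated vertices, and let $x\in[0,1]^E$. Write $E_v$ for the set of edges at $v$, $x(S):=\sum_{e\in S}x_e$, and $d_x(v):=x(E_v)$. A rounding $y\in\{0,1\}^E$ is *valid* if $|y_e-x_e|<1$ for all edges $e$ and $|d_y(v)-d_x(v)|<1$ for all vertices $v$.

*Bit $i$* of a number is its binary digit of value $2^{-i}$. The *precision* of $z$ is the least $i\ge0$ with $2^iz\in\mathbb Z$. Except in Section 3.2, all weights have precision at most $\ell$. Logarithms are binary.

We use a word RAM with multiplication and word length $\Omega(\ell+\log n)$. Fredman and Willard showed that in this model the leading bit of a word can be located in constant time [12]. They also showed that a minimum spanning forest for word-size integer keys can be computed deterministically in linear time [13].

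**Preprocessing.** Following [7], we add one new vertex to each class. We join every old vertex $v$ to the new vertex of the other class by an *auxiliary edge* of weight $\lceil d_x(v)\rceil-d_x(v)$. The weighted degrees of the two new vertices agree modulo one, so one more edge between them makes all weighted degrees integral. This changes $n$, $m$ and $\Lambda$ by at most constant factors.

Now direct all edges from $V_1$ to $V_2$. Then the *excess* (inflow minus outflow) of every vertex is integral. Any $0/1$ vector that has the same excesses and agrees with $x$ on the integral edges yields a valid rounding. Up to and including Theorem 2.8, we only use that $G$ is a loopless directed graph with integral excesses. Paths, cycles and forests ignore the edge directions.

**Pipage steps.** To *push* $\varepsilon$ along a path or cycle means to add $\varepsilon$ on its forward edges and to subtract $\varepsilon$ on its backward edges. A *pipage step* is given by a simple cycle $C$ and numbers $\varepsilon_1<0<\varepsilon_2$ such that pushing either number along $C$ keeps all weights in $[0,1]$. A *chooser* selects one of the two numbers, and this number is pushed. Pipage steps change neither excesses nor integral weights.

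The algorithm may represent $C$ implicitly. All statements up to and including Theorem 2.8 hold for every chooser, and the chooser's own time is not counted.

### 2.1 Cycles, Forests and Clusters

We start with two standard facts.

**LEMMA 2.1.** *The following can be found in linear time.*

*(a) For a multigraph with a given maximal spanning forest, edge-disjoint simple cycles covering all edges outside the forest.*

*(b) For a loopless directed multigraph, a vertex set $L$ such that at least a quarter of the edges lead from $L$ to its complement.*

*Proof.* (a) Compute the sum modulo two of all fundamental cycles, working upwards from the leaves. It contains all edges outside the forest and has even degrees. Decompose it by walking and splitting off a cycle whenever a vertex repeats.

(b) Placing the vertices greedily gives a cut containing at least half of the edges. Take its better direction. ∎

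**Compressed forests.** Let $F$ be a forest and $A$ a set of further edges on its vertices. We obtain the *compressed forest* $F|A$ as follows. First, repeatedly delete vertices of degree at most one that are not ends of edges in $A$. Then suppress all vertices of degree two that are not such ends.

This takes linear time and leaves at most $4|A|$ vertices. The edges of $F|A$, called *links*, represent internally disjoint paths of $F$. Two remaining vertices are connected in $F|A$ exactly if they are connected in $F$. Simple cycles of $(F|A)\cup A$ represent simple cycles of $F\cup A$. A compressed forest can be compressed again for a subset of $A$.

We also need a partition of a forest into subtrees. Such partitions are common in dynamic graph algorithms [11], and another one is used for flow rounding in [18].

**LEMMA 2.2.** *Let $F$ be a rooted forest with at most $4a$ vertices. Let $A$ be a set of at most $a$ further edges, each with both ends in the same tree, and let $K\ge2$. In time $O(a)$ we can partition $F$ into vertex-disjoint subtrees, called clusters, with the following properties.*

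*(a) If $v$ is not the top vertex of its cluster, then $v$ and its descendants in the cluster comprise fewer than $K$ vertices and carry fewer than $K$ ends of edges in $A$.*

*(b) At most $12a/K$ clusters are incident with a crossing edge, that is, an edge of $A$ between different clusters.*

*Proof.* Proceed bottom-up. The load of $v$ is one, plus the number of ends at $v$, plus the loads of the children not yet cut off. If the load is at least $K$, cut $v$ off from its parent, if it has one. This gives (a).

The loads of the top vertices sum to at most $6a$, so at most $6a/K$ clusters have load at least $K$. Any other cluster contains the root of its tree. If it is incident with a crossing edge, then that tree has a second cluster, which has load at least $K$. This gives (b). ∎

We call the non-crossing edges of $A$ *local*, and the links within clusters *inner*. A local edge closes a simple cycle inside its cluster. Now consider a simple cycle of crossing edges in the graph with contracted clusters. Adding one path in each visited cluster extends it to a simple cycle of $F\cup A$. We call this its *lift*.

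### 2.2 Rounding Equal Numbers

Edges carrying the same number can be rounded at amortized constant cost, however long the number is. The idea of repeatedly dropping half of the edges and doubling the others comes from the Euler partition algorithms for edge coloring [4, 14].

**LEMMA 2.3.** *Let $B$ be the nonempty edge set of a loopless directed multigraph on $r$ vertices. Let every edge carry the same number $\tau\in(0,u)$, a multiple of $2^{-h}u$. In time $O(|B|)$, pipage steps with $[0,u]$ in place of $[0,1]$ can turn all but at most $8rh$ of the numbers into $0$ or $u$. All amounts pushed are integer combinations of $\tau$ and $u$.*

*Proof.* Start with $B_0:=B$ and treat $i=0,1,\dots$ in turn, until $B_i$ is empty. All edges of $B_i$ will carry $\tau_i:=2^i\tau\bmod u$, and $\tau_i\neq 0$ if $B_i\neq\emptyset$.

While $|B_i|>8r$, apply Lemma 2.1(b) to $B_i$, and then Lemma 2.1(a) to the edges leaving $L$. The resulting cycles cover at least $|B_i|/4-r\ge|B_i|/8$ edges. On each cycle, forward and backward edges alternate.

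Perform a step with amounts $\pm\min\{\tau_i,u-\tau_i\}$ on each cycle. For either choice, half of its edges reach $0$ or $u$. The other half do so as well if $\tau_i=u/2$. Otherwise they now carry $\tau_{i+1}$ and move to $B_{i+1}$.

One iteration costs $O(|B_i|)$ and finishes at least $|B_i|/16$ edges, so the total time is $O(|B|)$. At most $8r$ edges stay in each of $B_0,\dots,B_{h-1}$, and $B_h$ is empty because $\tau_h=0$. ∎

### 2.3 The First Phase: Clearing Blocks of Bits

The *rank* of a fractional edge $e$ is the integer $\rho\in\{1,\dots,\ell\}$ with

$$2^{-\rho}\le\min\{x_e,1-x_e\}<2^{-\rho+1}.$$

Ranks always refer to the initial weights. Let $T$ be a minimum spanning forest of the fractional edges with respect to rank. Let $A_\rho$ be the set of edges of rank $\rho$ outside $T$. The path in $T$ between the ends of such an edge uses only ranks at most $\rho$.

For nonempty $A_\rho$, let $F_\rho$ arise from $T|A_\rho$ by deleting all links that contain an edge of rank larger than $\rho$. After rooting $F_\rho$ arbitrarily, Lemma 2.2 applies to $F_\rho$ and $A_\rho$ with $a=|A_\rho|$.

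All forests $F_\rho$ can be computed in time $O(m\log\ell)$. To do so, halve the range of ranks recursively, compress the current forest for the edges of each half, and store with each link its largest rank. Alternatively, computing each $F_\rho$ directly from $T$ takes total time $O(m+n\ell)$.

Fix an integer $k_0\ge30$ and put

$$b_j:=\lfloor k_j/3\rfloor,\qquad k_{j+1}:=k_j+b_j,\qquad K_j:=4^{b_j},\qquad u_{\rho,j}:=2^{-\rho-k_j}.$$

Since $k_j\ge30+10j$, we have

$$\sum_{j\ge0}K_ju_{\rho,j}\le2^{-\rho}\sum_{j\ge0}2^{-k_j/3}\le2^{-\rho-9}.\tag{2.1}$$

*Block $j$* of an edge in $A_\rho$ consists of bits $\rho+k_j+1,\dots,\rho+k_{j+1}$ of its weight. For each nonempty $A_\rho$, we run the following pass for all $j$ with $\rho+k_j<\ell$, in decreasing order of $j$.

**Pass $(\rho,j)$.** Let $u:=u_{\rho,j}$. The *token* of $e\in A_\rho$ is initially the contribution of block $j$ to the current weight of $e$. It is a multiple of $2^{-b_j}u$ in $[0,u)$. During the pass, the token changes by the same amounts as the weight.

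1. Compute clusters for $F_\rho$ and $A_\rho$ with $K=K_j$.
2. For each local edge with token $\tau\ne0$, perform a step with amounts $-\tau$ and $u-\tau$ on the cycle it closes, traversing the edge forwards.
3. Group the crossing edges by their tokens. Apply Lemma 2.3 with $h=b_j$ to each group with nonzero token. The vertices are the clusters incident with crossing edges, and each step stands for a step on the lift of its cycle.

An edge *fails* in the pass if its token does not end in $\{0,u\}$.

The weights in $T$ are not updated during the passes. Since the excesses are fixed, one traversal of $T$ recovers them at the end of the phase.

**LEMMA 2.4.** *The first phase consists of pipage steps, keeps all fractional edges fractional, and keeps all precisions at most $\ell$. It takes time $O(m\log(2+\ell/k_0)+\min\{m\log\ell,\,n\ell\})$. Afterwards the following holds.*

*(a) For each $e\in A_\rho$, bits $1,\dots,\rho-2$ are all equal, and block $j$ is zero unless $e$ failed in pass $(\rho,j)$.*

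*(b) For each $j$, at most $96\,m\,b_j2^{-b_j}$ edges failed in the passes $(\rho,j)$, $1\le\rho\le\ell$.*

*Proof.* We first check that both outcomes of every step are feasible. For either outcome, all tokens stay in $[0,u]$. Hence every edge of $A_\rho$ stays within $u$ of its weight at the start of the pass.

The change since the start of the pass is a circulation on $A_\rho$ and the inner links. Consider an inner link $f$ and the set $Q$ of vertices below $f$ in its cluster. The only inner link with exactly one end in $Q$ is $f$, and fewer than $K_j$ edges of $A_\rho$ have an end in $Q$. So the change on $f$ is less than $K_ju$ in absolute value.

An edge of $T$ of rank $\sigma$ is used only in passes with $\rho\ge\sigma$. By (2.1), its absolute changes in these passes sum to at most $2^{-\sigma-8}$. For an edge of $A_\rho$ they sum to at most $2^{-\rho-9}$. Thus all these weights stay in $(0,1)$. Moreover, an edge of $A_\rho$ ends at distance less than $2^{-\rho+2}$ from $0$ or $1$, so its first $\rho-2$ bits are equal.

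The amounts in pass $(\rho,j)$ are multiples of both $2^{-\ell}$ and $2^{-b_j}u$. So the pass does not affect the bits after block $j$. If a token ends in $\{0,u\}$, then block $j$ becomes zero, possibly with a carry into more significant bits. Later passes leave this block alone. This proves (a).

There are at most $2^{b_j}$ groups. By Lemmas 2.2(b) and 2.3, at most $8b_j\cdot12|A_\rho|/4^{b_j}$ edges fail in each. This proves (b).

If there is a crossing edge at all, then $K_j\le12|A_\rho|$, so bucket sort forms the groups in time $O(|A_\rho|)$. Lifts and local cycles are never written out. Hence a pass takes time $O(|A_\rho|)$. Since $k_{j+1}\ge1.3k_j$, there are $O(\log(2+\ell/k_0))$ passes per rank. ∎

### 2.4 The Second Phase: Controlling the Carries

We measure a weight by its maximal runs of ones, in the spirit of signed binary recoding [2]. For $z\in(0,1)$, let $\omega(z)$ count every run of length one once and every longer run twice. Put $\omega(0)=\omega(1)=0$.

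**LEMMA 2.5.** *If $z\in(0,1)$ has precision $p$, then $\omega(z\pm2^{-p})\le\omega(z)$ for both signs, and the inequality is strict for at least one sign.*

*Proof.* Let $R$ be the last run. Subtracting $2^{-p}$ shortens $R$. This does not increase $\omega$, and decreases it if $|R|=1$.

Adding $2^{-p}$ either yields $1$, or replaces $R$ by a single one directly in front of it. This one forms a new run or extends the preceding run, so it contributes at most $1$. Hence $\omega$ does not increase, and it decreases if $|R|\ge2$. ∎

The second phase maintains a forest $F$ of fractional edges, initially $T$. An edge leaves $F$ only when it becomes integral. Fractional edges outside $F$ are called *loose*, so no edge ever becomes loose. Our potential is

$$\Psi:=\sum_{e\text{ loose}}\omega(x_e).$$

Every loose edge contributes at least one to $\Psi$. Because the excesses are integral, induction from the leaves of $F$ shows the following.

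$$\text{If all loose edges have precision at most }q,\text{ then so do all edges.}\tag{2.2}$$

We work on compressed versions of $F$. Each link stores the net amount pushed along it so far, and the largest amounts that can still be pushed in its two directions. When one of the latter becomes zero, an edge of the link is integral and we delete the link. An edge joining $F$ becomes a new link. These updates preserve the correspondence of connectivity between $F$ and its compressed version.

*Stage $p$* reduces the largest precision from $p$ to at most $p-1$.

**LEMMA 2.6.** *Let all weights have precision at most $p$, let $A\neq\emptyset$ be the set of loose edges of precision $p$, and let $F|A$ be given. In time $O(|A|)$, pipage steps and insertions into $F$ can make all precisions less than $p$ and decrease $\Psi$ by $\Omega(|A|)$. Loose edges outside $A$ are not touched.*

*Proof.* Let $a:=|A|$. All amounts below are multiples of $2^{-p}$. Hence $2^{-p}$ can be pushed in both directions along any existing link or fractional edge.

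First move a maximal set of edges from $A$ into the forest without creating a cycle. This takes time $O(a)$ by graph search. Then apply Lemma 2.2 with $K=288$ to the forest and the remaining edges. One of the following three cases occurs.

*Case 1: at least $a/3$ edges were moved.* Then $\Psi$ has dropped by at least $a/3$.

*Case 2: at least $a/3$ edges are local.* By Lemma 2.2(a), each of them closes a cycle with fewer than $2K$ links, and each link lies on fewer than $K$ of these cycles. So we can greedily select at least $a/(6K^2)$ of the cycles such that no two share a link.

On each selected cycle, perform a step with the two extreme feasible amounts. If the local edge does not become integral, then a link of the cycle is deleted, and we insert the local edge into the forest. The other selected cycles stay intact. Each selected local edge ceases to be loose, so $\Psi$ drops by at least $a/(6K^2)$.

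*Case 3: at least $a/3$ edges are crossing.* By Lemma 2.5, each of them has a *good direction*, in which pushing $2^{-p}$ decreases $\omega$. Contract the clusters, orient the crossing edges in their good directions, and apply Lemma 2.1(b). We get a set $L$ of clusters and a set $B$ of at least $a/12$ edges whose good direction leaves $L$.

Let $H$ consist of $B$ and the inner links. Extend the inner links to a maximal spanning forest of $H$. By Lemma 2.2(b), this uses at most $12a/K=a/24$ edges of $B$. So Lemma 2.1(a) gives edge-disjoint simple cycles in $H$ that cover at least $a/24$ edges of $B$.

Perform a step with amounts $\pm2^{-p}$ on each cycle. A cycle leaves $L$ as often as it enters $L$. For either choice, therefore, half of its edges in $B$ move in their good direction. On the other half, $\omega$ does not increase. Hence $\Psi$ drops by at least $a/48$.

After treating one applicable case, let $A'$ be the set of edges of $A$ that are still loose and of precision $p$. Again move a maximal subset into the forest. Cover the rest by edge-disjoint cycles using Lemma 2.1(a), and perform a step with amounts $\pm2^{-p}$ on each. By Lemma 2.5, $\Psi$ does not increase. Now all loose edges have precision less than $p$, and (2.2) completes the proof. ∎

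It remains to supply the compressed forests without spending time $\Theta(n)$ per stage. For this we use recursion over time, as Eppstein [10] did for offline dynamic spanning trees.

**LEMMA 2.7.** *Starting from a forest $F$ with potential $\Psi$, pipage steps can make all weights integral in time $O(m+\Psi\log\ell)$.*

*Proof.* We define a procedure $\mathrm{Round}(p,q)$ for $p>q\ge0$. When it is called, all weights have precision at most $p$. It receives the set $A$ of loose edges of precision greater than $q$, together with $F|A$. When it returns, all weights have precision at most $q$.

If $A=\emptyset$, there is nothing to do by (2.2). If $p=q+1$, we run stage $p$. Otherwise let $h:=\lfloor(p+q)/2\rfloor$, and call first $\mathrm{Round}(p,h)$ and then $\mathrm{Round}(h,q)$.

The edge set of each subcall is a subset of $A$. We find it by scanning $A$ immediately before the subcall, and compress the caller's forest for it. After the subcall we *expand*: we pass the net amount of each link on to the links it was made from, delete those that now contain an integral edge, and add the new forest edges that are still fractional. The caller's forest keeps its vertex set throughout. So a call costs $O(|A|)$ apart from its subcalls. Calls with $A=\emptyset$ are charged to their callers.

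We run $\mathrm{Round}(\ell,0)$ after one compression in time $O(m)$. Let $a_i$ be the size of the edge set in stage $i$, or zero if that stage is skipped. By Lemma 2.6, $\sum_ia_i=O(\Psi)$.

Consider an edge of $A$ at the start of a call $\mathrm{Round}(p,q)$. It has some precision $i$ with $q<i\le p$. It is not touched before stage $i$, so it takes part in that stage. Hence $|A|\le\sum_{q<i\le p}a_i$. Calls at the same recursion depth have disjoint ranges of stages, so together they cost $O(\Psi)$. The depth is $O(\log\ell)$. ∎

### 2.5 The Block-wise Approach

We now combine the two phases. For very dense graphs, Lemma 2.3 and the bit-wise approach replace the second phase.

**THEOREM 2.8.** *Let $G$ be a loopless directed graph without isolated vertices, and let $x\in[0,1]^E$ have precision at most $\ell$ and integral excesses. There is a deterministic word RAM algorithm that makes $x$ integral by pipage steps and takes time $O(m\Lambda)$ for every chooser.*

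*Proof.* Let $d:=m/n$. Suppose first that $\log d<60\sqrt\ell$. Then $\log\ell=O(\Lambda)$. Run the first phase with $k_0=30$.

By Lemma 2.4(a), each fractional edge $e\notin T$ then has $\omega(x_e)\le2+(k_0+2)+\sum_j b_j$, where the sum is over the passes in which $e$ failed. The $b_j$ are strictly increasing, so Lemma 2.4(b) gives

$$\Psi\le34m+96m\sum_{j\ge0}b_j^22^{-b_j}=O(m).$$

By Lemmas 2.4 and 2.7, the two phases take time $O(m\log\ell)$.

Now suppose that $\log d\ge60\sqrt\ell$. Then $\ell\le\log^2d$, and in particular $n\ell=O(m)$. Run the first phase with $k_0=\lfloor\frac12\log d\rfloor\ge30$. This takes time $O(m\Lambda)$. By Lemma 2.4(b), only $O(md^{-1/7})=O(m/\ell)$ edges ever fail.

The weight of any other fractional edge outside $T$ is determined by its rank, the common value of its leading bits, and at most $k_0+2$ further bits. Bucket sort thus splits these edges into at most $8\ell\sqrt d$ groups of equal weight. Apply Lemma 2.3 to each group in $G$ itself, with $u=1$, $h=\ell$ and $r=n$. This takes total time $O(m)$ and leaves at most $64n\ell^2\sqrt d=O(m/\ell)$ of these edges fractional.

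Including $T$, there are now $O(m/\ell)$ fractional edges. We finish with the bit-wise approach. For $p=\ell,\dots,1$, the edges of precision $p$ form a graph with even degrees, because the excesses are integral. Decompose it into simple cycles and perform a step with amounts $\pm2^{-p}$ on each. This takes time $O(\ell(m/\ell+n))=O(m)$. ∎

With the random choices of Gandhi et al. [15], we obtain the improvement of [7, Theorem 2.1]. As for the edge-based and hybrid algorithms, a coin flip with given rational bias counts as one operation.

**THEOREM 2.9.** *For a bipartite graph with weights of precision at most $\ell$, the block-wise algorithm computes a random valid rounding $y$ in worst-case time $O(m\Lambda)=O(m\log\ell)$. It satisfies $\Pr(y_e=1)=x_e$ for all $e$. For every vertex $v$ and every $S\subseteq E_v$,*

$$\Pr(\forall e\in S:y_e=1)\le\prod_{e\in S}x_e,\qquad\Pr(\forall e\in S:y_e=0)\le\prod_{e\in S}(1-x_e).$$

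*Proof.* Choose $\varepsilon=\varepsilon_1$ with probability $\varepsilon_2/(\varepsilon_2-\varepsilon_1)$, and $\varepsilon=\varepsilon_2$ otherwise. Theorem 2.8 gives validity and the running time.

The rest is the argument of [15]. Given the past, $\mathbb E(\varepsilon)=0$, so every weight is a martingale. The cycle is simple and all edges point from $V_1$ to $V_2$. So a step changes either no weight in $E_v$, or two of them by $\varepsilon$ and $-\varepsilon$. Since $\mathbb E((z+\varepsilon)(z'-\varepsilon))\le zz'$, both products, evaluated at the current weights, are supermartingales. The number of steps is bounded, and the claims follow. ∎

By Panconesi and Srinivasan [19], these inequalities imply the Chernoff–Hoeffding bounds of independent rounding for all sums $\sum_{e\in E_v}a_ey_e$ with $a_e\in[0,1]$. These are the large deviation bounds of the three earlier approaches.

## 3 Derandomization

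The classical pessimistic estimators of Raghavan [20] are concave along pipage steps, and can therefore guide the chooser [7, 8, 17]. The difficulty here is that our algorithm never visits most vertices of its cycles.

In this section, arithmetic on real numbers has unit cost. This includes truncating the input and evaluating the elementary functions needed to set up the estimators.

### 3.1 Linear Costs and Pessimistic Estimators

By an *estimator* we mean a function

$$\Phi(x)=\sum_i\alpha_i\prod_{e\in S_i}\big(1+(t_i-1)x_e\big),$$

where $\alpha_i\ge0$, $t_i\in[\frac12,2]$, and $\emptyset\ne S_i\subseteq E_{v_i}$ for some vertex $v_i$. Let $\Phi_v$ be the sum of the terms with $v_i=v$. Let $\kappa\ge1$ bound the number of terms containing any one edge.

For $t\in[\frac12,2]$ and $z\in[0,1]$ we have $|t-1|\le1+(t-1)z$. Changing $z$ by $\delta$ therefore multiplies this factor by at most $1+|\delta|$. Hence, for all $x,x'\in[0,1]^E$,

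$$\Phi_v(x')\le\exp\Big(\sum_{e\in E_v}|x'_e-x_e|\Big)\Phi_v(x).\tag{3.1}$$

Let $c$ be a cost vector, which may also charge auxiliary edges, and put $\Gamma(x):=c\cdot x+\Phi(x)$.

**THEOREM 3.1.** *For a bipartite graph with weights of precision at most $\ell$, a valid rounding $y$ with the following properties can be computed deterministically with $O(\kappa m\Lambda)$ operations.*

*(a) If $\Phi=0$ (so that we may take $\kappa=1$), then $c\cdot y\le c\cdot x$.*

*(b) If $c\ge0$, then $\Gamma(y)\le1.01\,\Gamma(x)$.*

*Part (a) also holds for the directed graphs of Theorem 2.8, with all excesses preserved.*

*Proof.* Suppose two weights in $E_v$ change by $\varepsilon$ and $-\varepsilon$. Then $\Phi_v$ is a polynomial in $\varepsilon$ of degree at most two, with nonpositive quadratic coefficient. A concave function does not increase in a direction in which its derivative at zero is nonpositive. So the chooser only needs this derivative.

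Every vertex $v$ keeps a private copy $x^v$ of the weights in $E_v$, and the values of its terms at $x^v$. Updating one coordinate or computing one partial derivative takes $O(\kappa)$ operations. This suffices for the steps whose cycles are written out, as at the end of the dense case. We now treat the two phases.

*First phase.* The copy $x^v$ records only the changes made in passes in which $v$ is the top vertex of a cluster. The proof of Lemma 2.4 bounds the absolute changes pass by pass. Hence $x^v$ stays in $[0,1]^{E_v}$ for both outcomes of every step. The chooser keeps

$$\widetilde\Gamma:=c\cdot x+\sum_v\Phi_v(x^v)$$

from increasing. This function is concave along every step.

The signed cost of a path in $T$ is a difference of two precomputed costs of paths from the root. To handle the top vertices, we store with each link its first and last edge. With every vertex of a cluster other than its top, we store the last link on its path to the top.

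A path within a cluster contains the top exactly if one of its ends is the top or its two ends store different links. In that case, the stored data identify the two cycle edges at the top. So computing the derivative and updating the copies takes $O(\kappa)$ operations per visited cluster.

Consider a pass $(\rho,j)$ in which $v$ is not a top. We claim that the absolute net changes on $E_v$ in this pass sum to at most $2K_ju_{\rho,j}$.

* If $v$ is a vertex of $F_\rho$, then the edges of $A_\rho$ at $v$ and the inner links to its children contribute at most $K_ju_{\rho,j}$ together. This follows from flow conservation and Lemma 2.2(a). The link to its parent contributes at most the same amount.
* If $v$ is an interior vertex of a link, then at most two edges at $v$ change, each by at most $K_ju_{\rho,j}$.
* Otherwise nothing changes at $v$.

Summing over all passes with (2.1), we find that at the end of the phase

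$$\sum_{e\in E_v}|x_e-x^v_e|\le\sum_{\rho\ge1}2\cdot2^{-\rho-9}=2^{-8}.$$

We now reset all copies to the true weights. In case (a) this does not change $\widetilde\Gamma$. In case (b), by (3.1), it multiplies $\widetilde\Gamma$ by at most $e^{1/256}<1.01$.

*Second phase.* Here the chooser keeps $\Gamma$ itself from increasing. The copies are exact at all vertices of the current compressed forest. Each link stores its first and last edge, and a polynomial of degree at most two. This polynomial gives the effect of pushing a further $\varepsilon$ along the link on the cost of its edges plus the functions $\Phi_v$ of its interior vertices.

The polynomial is well defined because, during the call for which the link was formed, no other edge at an interior vertex changes. Indeed, such an edge is integral, or was pruned in a compression, or is loose and outside the edge set of the call.

A push shifts the argument of the polynomial. When a vertex $v$ is suppressed, we add the polynomials of its two links and the one for $\Phi_v$, with consistent directions. On expansion we update the two affected coordinates of $x^v$. Pruned vertices need no update. For a step, the derivative is the sum of the contributions of the links, loose edges and vertices on the compressed cycle. Each of these actions costs $O(\kappa)$ per object that the algorithm handles anyway.

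This proves (a) and (b). For $\Phi=0$, bipartiteness was not used. ∎

### 3.2 Arbitrary Weights

For deterministic rounding with small errors, the dependence on $\ell$ can be removed. We truncate the weights and use a linear cost to protect those degrees that truncation moves below an integer.

**THEOREM 3.2.** *Let $G$ be a bipartite graph with arbitrary weights $x\in[0,1]^E$. Let $S_1,\dots,S_s$, $s\geq 1$, be nonempty sets, each contained in some $E_v$, such that every edge lies in at most $\kappa$ of them. Put $\lambda:=3\ln(3s)$. A valid rounding $y$ with*

$$|y(S_i)-x(S_i)|\le\sqrt{\lambda\max\{x(S_i),\lambda\}}\qquad\text{for all }i$$

*can be computed deterministically with $O(\kappa m\log\log n)$ operations. If $m\ge n^{1+\gamma}$ for a fixed $\gamma>0$, then $O(\kappa m)$ operations suffice.*

*Proof.* For each given set $S$, let $\mu:=\max\{x(S),\lambda\}$, $\delta:=\sqrt{\lambda/\mu}\le1$, and $\theta:=\ln(1+\delta)$. Give $\Phi$ two terms for $S$, with

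$$t=e^{\pm\theta}\in[\tfrac12,2],\qquad\alpha=\exp(\mp\theta x(S)-\theta\delta\mu).$$

At an integral point $y$, these terms equal $\exp\big(\theta(\pm(y(S)-x(S))-\delta\mu)\big)$. So $\Phi(y)<1$ implies all the claimed error bounds. At $x$, each of the two terms is at most

$$\exp\big((e^{\pm\theta}-1\mp\theta)x(S)-\theta\delta\mu\big)\le\exp\big(-\mu((1+\delta)\ln(1+\delta)-\delta)\big)\le e^{-\delta^2\mu/3}=\frac1{3s}.$$

Here we used $0\le e^{-\theta}-1+\theta\le e^\theta-1-\theta$. Thus $\Phi(x)\le2/3$.

Obtain $x'$ by rounding all weights down to $\ell:=\lceil\log(100m)\rceil=O(\log n)$ bits. Then $\sum_e|x_e-x'_e|\le0.01$. Apply the preprocessing to $x'$. Degrees below refer to the original edges.

Call $v$ *critical* if $d_{x'}(v)<\lfloor d_x(v)\rfloor$. In this case $\lceil d_{x'}(v)\rceil=\lfloor d_x(v)\rfloor$, and the auxiliary edge of $v$ has weight at most $d_x(v)-d_{x'}(v)$. Give cost one to the auxiliary edges of critical vertices, and cost zero to all other edges. By (3.1),

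$$\Gamma(x')\le0.02+\tfrac23e^{0.01}<0.7.$$

Theorem 3.1(b) yields, within the stated number of operations, a valid rounding $y$ of $x'$ with $\Gamma(y)<1$. In particular, $\Phi(y)<1$.

Also, all edges of cost one are rounded to zero, so $d_y(v)=\lfloor d_x(v)\rfloor$ for every critical $v$. For any other vertex, $\lfloor d_x(v)\rfloor\le d_{x'}(v)\le d_x(v)$, so $d_y(v)$ is the floor or the ceiling of $d_x(v)$. Integral weights were not changed by the truncation. Hence $y$ is valid for $x$. ∎

A valid rounding of a doubly stochastic matrix is a permutation matrix. Applying Theorem 3.2 with a single one-edge set therefore gives the following.

**COROLLARY 3.3.** *Given the $m$ nonzero entries of a real doubly stochastic $n\times n$ matrix, a perfect matching in its support can be found deterministically with $O(m\log\log n)$ operations. If $m\ge n^{1+\gamma}$ for a fixed $\gamma>0$, then $O(m)$ operations suffice.*

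We leave open whether the factor $\Lambda$ in Theorem 2.8 can be removed for sparse graphs.
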